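# Fractional Grids: graph layout when the dimension is not an integer

Claude

*Autonomous unpublished manuscript*

**Abstract**

*Vempala showed that a graph obeying the $d$-dimensional spreading constraints can be laid out on the grid $\mathbb Z^d$ with edges of polylogarithmic length. The constraints make sense for every real $d\ge1$, and we ask what then replaces the grid. Call an infinite connected graph a $d$-dimensional host if its balls of radius $r$ have $\Theta(r^d)$ vertices. For each fixed $d$ we give one such host whose optimal maximum edge length, for every $n$-vertex graph, is at most $\mathrm{polylog}(n)$ times that of any other fixed $d$-dimensional host.*

*For graphs whose balls have $O(r^s)$ vertices, $1\le s\le\lfloor d\rfloor+1$, we determine the worst-case edge length in this host up to polylogarithmic factors. When $s=d$ it is polylogarithmic if and only if $d$ is an integer. The least dimension of a host that takes all such graphs with polylogarithmic edges is $\min\{m+1,\ m/(m+1-s)\}$, where $m=\lfloor s\rfloor$. Thus growth $r^{4/3}$ fits in dimension $3/2$, while growth $r^{3/2}$ already needs dimension $2$. We also find the exact exponent of the integrality gap of the spreading relaxation on this host.*

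## 1 Introduction

A *layout* of a finite graph $G$ in a network $H$ puts the vertices of $G$ at distinct vertices of $H$. The length of an edge is the distance in $H$ between its ends, and $\mathrm{OPT}(G,H)$ is the least possible length of the longest edge. When $H=\mathbb Z^d$, Vempala [17] showed that lack of room is essentially the only obstacle to short edges. If $G$ has $n$ vertices and its balls of radius $r$ have $O(r^d)$ vertices, then random projection finds a layout with edges of length $\mathrm{polylog}(n)$.

The hypothesis of this theorem, like the linear program behind it, is meaningful for any real $d\ge1$. There are also networks of every such dimension. Define a *$d$-dimensional host* to be an infinite connected graph for which there are constants $c,C>0$ with

$$c\,r^d\le |B(x,r)|\le C\,r^d\qquad\text{for all vertices $x$ and all } r\ge 1 .$$

Examples are the grids, the Sierpiński gasket and carpet graphs, and Cayley graphs of infinite finitely generated nilpotent groups. But there is no plane of dimension $3/2$ to project to. This raises two questions:

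*For a real number $d$, is there a $d$-dimensional host that is nearly the* **best** *one for every graph?*

*In such a host, is lack of room still the* **only** *obstacle to short edges? If not, how long must the edges be?*

We know of no earlier work on these questions for non-integer $d$. For integer $d$, both are answered positively by Feige [5] ($d=1$) and Vempala [17]. Krauthgamer and Lee [8] embed graphs of growth rate $s$ with unit edges in grids with diagonals of dimension $O(s\log s)$; see also Bernshteyn and Yu [3]. The target in these results is always a grid. For growth $r^s$ and polylogarithmic edges, the smallest host they provide is $\mathbb Z^{\lceil s\rceil}$.

Throughout, write $k=\lfloor d\rfloor$ and $\theta=d-k$. The answer to the first question is yes. We define a *fractional grid* $F_d$, equal to $\mathbb Z^d$ when $d$ is an integer, and prove that for every fixed $d$-dimensional host $H$ and every $n$-vertex graph $G$,

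$$\mathrm{OPT}(G,F_d)\le \mathrm{polylog}(n)\cdot \mathrm{OPT}(G,H).$$

The answer to the second question is no for every non-integer $d$. Fix $1\le s\le k+1$ and a sufficiently large constant $A$, and consider graphs whose balls have at most $Ar^s$ vertices. We show that their worst-case edge length in $F_d$ is $n^{\gamma}$ up to polylogarithmic factors, where

$$\gamma=\gamma(s,d)=\frac1s\,\max\left\{0,\ \frac1d-\frac{k+1-s}{k}\right\}.\tag{1}$$

The lower bound $\Omega(n^\gamma)$ holds in every $d$-dimensional host. For $s=d$ the exponent is $\theta(d-1)/(kd^2)$. This is a sawtooth: it is $1/9$ at $d=3/2$, tends to $1/4$ as $d$ rises to $2$, and drops to $0$ at $d=2$.

Setting $\gamma=0$ gives the least host dimension that allows polylogarithmic edges for growth $r^s$. With $m=\lfloor s\rfloor$, it is $\min\{m+1,\ m/(m+1-s)\}$. So the dimension $\lceil s\rceil$ can be lowered when $0<s-m<1/(m+1)$, and in no other case. We also show that the integrality gap of the spreading relaxation on $F_d$ is $n^{\theta/((k+1)d)}$ up to polylogarithmic factors, and that no $d$-dimensional host has a smaller exponent.

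The algorithm first projects $G$ at random to $k$ dimensions. This can leave polynomially many vertices at one grid point. The host consists of copies of $\mathbb Z^k$ joined along hyperplanes, and we distribute the colliding vertices among the copies. Two vertices can be separated in this way if they lie in different connected components of the preimage of a box. The main point of the analysis is that these components are small. A connected set that extends to distance $T$ has at least $T$ vertices, whereas the projection leaves only about $T^{s-k}$ vertices of a $T$-ball at each grid point.

Several ingredients come from earlier work. The host is a discrete $k$-dimensional variant of Laakso's spaces [10]. Cheeger and Kleiner [4] relate such spaces to maps whose preimages have small components. Our projection lemma is the argument of [5, 17], applied to many subsets at once. It uses distances to affine spans as in [14, 9], which for Gaussian processes is Berman's local nondeterminism [2]. The comparison of connectedness with size goes back to Szpilrajn [15]. The lower bounds combine a theorem of Le Donne and Rajala [12] with the Hex theorem [6]. They are applied to subdivided grids, which Papasoglu [13] used to separate growth from Nagata dimension.

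Section 2 describes the relaxation and Section 3 the hosts. Section 4 gives the algorithm, Section 5 its guarantees, and Section 6 the matching lower bounds. The last section treats vertex-transitive hosts and lists open questions.

## 2 The Relaxation

Say that $G$ is *$(s,A)$-spread* if $|B(v,r)|\le Ar^s$ for all vertices $v$ and all $r\ge1$. For a connected graph $G=(V,E)$ with at least two vertices, let $\mathrm{LP}_d(G)$ be the least $b$ for which some metric $x$ on $V$ satisfies

$$x_{uv}\le b\quad(uv\in E),\qquad\qquad \sum_{u\in S}x_{uv}\ge |S|^{1+1/d}\quad(v\in V,\ S\subseteq V\setminus\{v\}).$$

These are the constraints of [17] with a real exponent, omitting the cap on the diameter. Their value is governed by the local density

$$\beta_d(G)=\max_{v\in V,\ r\ge1}\frac{|B(v,r)|^{1/d}}{r}.$$

**Lemma 1** *$\beta_d(G)/2\le \mathrm{LP}_d(G)\le2\beta_d(G)$. In every $d$-dimensional host $H$, $\mathrm{OPT}(G,H)=\Omega(\beta_d(G))$.*

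**Proof.** The constraint for $S=B(v,r)\setminus\{v\}$ gives $br\ge|S|^{1/d}\ge|B(v,r)|^{1/d}/2$. Conversely, let $x=2\beta_d(G)\,\mathrm{dist}_G$. The $j$th nearest vertex to $v$ has $x$-distance at least $2j^{1/d}$ from it, and $\sum_{j\le m}2j^{1/d}\ge m^{1+1/d}$. So $x$ is feasible. Finally, a layout with edges of length at most $b$ injects $B(v,r)$ into a host ball of radius $br$. □

Implied constants may depend on $d$, on $s$, on the host, and on $A$ when $A$ is said to be fixed. They never depend on $G$.

## 3 Hosts

Every $d$-dimensional host has the following *packing property*, for some constant $C_H$:

$$\text{for } r\ge w\ge1,\text{ a subset of an $r$-ball with pairwise distances}\ge w\text{ has at most } C_H(r/w)^d\text{ points.}\tag{2}$$

Indeed, the balls of radius $w/3$ around these points are disjoint, have $\Omega(w^d)$ vertices each, and lie in a ball of radius $2r$.

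We now define $F_d$. Let $J=\{j\ge0:\lfloor\theta(j+1)\rfloor>\lfloor\theta j\rfloor\}$, so that exactly $\lfloor\theta\ell\rfloor$ elements of $J$ are less than $\ell$. A vertex of $F_d$ is a pair $(x,a)$, where $x\in\mathbb Z^k$ and $a\in\{0,1\}^J$ has finitely many ones. There are two kinds of edges:

- $(x,a)$ is joined to $(x',a)$ if $x$ and $x'$ are adjacent in $\mathbb Z^k$.
- $(x,a)$ is joined to $(x,a')$ if $a$ and $a'$ differ only in bit $j$, and some coordinate of $x$ is an odd multiple of $2^j$.

The maximum degree is at most $3k$. An *$\ell$-cell over $z\in\mathbb Z^k$* is obtained by fixing the bits $a_j$ with $j\ge\ell$, leaving the lower bits free, and letting $x$ range over $2^\ell z+\{0,\dots,2^\ell-1\}^k$. For each $\ell\ge0$ the $\ell$-cells partition $F_d$.

**Lemma 2** *An $\ell$-cell has at least $2^{d\ell}/2$ vertices, and any two of them are at distance $O(2^\ell)$ in $F_d$. The graph $F_d$ is a $d$-dimensional host.*

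**Proof.** A cell has $2^{k\ell+\lfloor\theta\ell\rfloor}$ vertices. To travel between two of them, first take $2^\ell$ steps along the first axis. This walk meets an odd multiple of $2^j$ for every $j<\ell$, so the free bits can be corrected on the way. Then walk to the destination. The same argument shows that $F_d$ is connected, and the cells give the lower bound on the size of balls.

For the upper bound, choose $\ell$ with $2r<2^\ell\le4r$. Within a ball of radius $r$, each coordinate takes at most one value divisible by $2^\ell$. So at most $\theta\ell+k$ bits vary, and the ball has at most $(2r+1)^k2^{\theta\ell+k}=O(r^d)$ vertices. □

For the lower bounds we need one fact about arbitrary hosts. Call $H$ *$t$-colorable at all scales* if there is a constant $c$ with the following property. For each $r\ge1$ the vertices can be given $t$ colors so that any sequence of vertices of one color, with consecutive distances at most $r$, has diameter at most $cr$. This is the colored form of having Nagata dimension at most $t-1$ [11, Proposition 2.5].

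Le Donne and Rajala [12] proved that the Nagata dimension of any metric space is at most its Assouad dimension. Property (2) says that the Assouad dimension of a host is at most $d$. Since the Nagata dimension is an integer, their result gives the following.

**Theorem 1 (Le Donne and Rajala)** *Every $d$-dimensional host is $(k+1)$-colorable at all scales.*

## 4 The Algorithm

The input is a connected graph $G=(V,E)$ on $n$ vertices, with an integer-valued metric $\rho$ on $V$ that equals $1$ on edges. All nonzero distances then lie in $[1,n)$. Except in Section 5.2, $\rho$ is the shortest-path metric of $G$.

Connectedness is no restriction. Translation by a multiple of a large power of two preserves any given finite set of edges of $F_d$, so components can be laid out separately and moved apart. We may also assume that $n$ exceeds a suitable constant.

A *box of side $w$* is a product of $k$ intervals of $w$ consecutive integers. For a map $y:V\to\mathbb Z^k$, a *fiber* is the preimage of a point. The *load* of $y$ is

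$$\mu=\max\ \frac{|K\cap y^{-1}(z)|}{w^\theta},$$

taken over $z\in\mathbb Z^k$, integers $w\ge1$, and connected sets $K\subseteq V$ for which $y(K)$ lies in a box of side $w$.

Call $y$ *short* if each coordinate changes by at most $1$ along every edge. The image of a short map lies in a box of side $n$. So only $w\le n$ matters, and the load can be computed in polynomial time.

1. For each $R\in\{\frac12,1,2,4,\dots\}$ with $R\le n$ and each $v\in V$, define $f^R_v\in\mathbb R^V$ by
$$f^R_v(z)=\max\{0,\ n^{1-\rho(v,z)/R}-1\}.$$
Let $\Phi(v)$ be the concatenation, over all $R$, of the vectors $R\,f^R_v/\|f^R_v\|_2$.

2. Choose independent standard Gaussian vectors $g_1,\dots,g_k$. Let $L$ be a sufficiently large constant times $\log^2n$. Put
$$h(v)=\tfrac1L\big(\Phi(v)\cdot g_1,\dots,\Phi(v)\cdot g_k\big),\qquad y(v)=\lfloor h(v)\rfloor .$$

3. Compute the load $\mu$ of $y$. Let $q=\lceil\log_2n\rceil$, and let $\ell$ be the least integer with $2^{d\ell}\ge100\,\mu q^2\ln n$.

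4. For $0\le i<q$, cut each axis between $z-1$ and $z$ for every odd multiple $z$ of $2^i$. This divides $\mathbb Z^k$ into boxes of side $2^{i+1}$. An *$i$-cluster* is a connected component of the preimage of one such box. If $\ell+i\in J$, choose an independent random bit for each $i$-cluster, and make it bit number $\ell+i$ of every vertex in the cluster. Set all bits numbered $\ell+q$ or higher to zero.

5. Place each $v$ at an unused vertex of the $\ell$-cell over $y(v)$ specified by its bits.

The algorithm fails if $y$ is not short or if a cell overflows.

## 5 The Guarantees

The analysis rests on two lemmas. The first says that the projection spreads out any given subset of $V$, at any given scale. The second says that the final edge length is controlled by the load. In this section balls are taken in the metric $\rho$, and cubes are axis-parallel.

**Lemma 3** *There is a number $P=O(\log^{2k+2}n)$ for which the following hold.*

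*(i) With probability at least $1-n^{-10}$, $\|h(u)-h(v)\|_\infty\le\rho(u,v)$ for all $u,v$. In that case $y$ is short.*

*(ii) Let $s\ge k$ and $A,T,w\ge1$, and let $S\subseteq V$ satisfy*
$$|S\cap B(u,r)|\le A\min\{r/w,\,T\}^s\qquad\text{for all }u\in V,\ r\ge w .$$
*With probability at least $1-n^{-10}$, every cube of side $w$ contains $h(v)$ for at most $PAT^{s-k}$ vertices $v\in S$.*

**Proof.** (i) Fix $R$, drop it from the notation, and let $\delta=\rho(u,v)\ln n/R$. If $\delta\le1$, then for every $z$,

$$|f_u(z)-f_v(z)|\le(e^\delta-1)\,n^{1-\rho(v,z)/R}\le2\delta\,(f_v(z)+1).$$

Since $\|f_v\|\ge f_v(v)=n-1\ge\sqrt n$, it follows that $\|f_u-f_v\|\le4\delta\|f_v\|$. The normalized vectors are therefore within $8\delta$ of each other. This last bound is trivial for $\delta>1$.

Summing over $R$ gives $\|\Phi(u)-\Phi(v)\|^2=O(\rho(u,v)^2\log^3n)$. The Gaussian tail bound and a union bound prove (i).

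(ii) Put $M=AT^{s-k}$, so that $|S\cap B(u,r)|\le M(r/w)^k$ for $r\ge w$. Fix $v_0\in S$. Call $v$ *near* if $\|h(v)-h(v_0)\|_\infty\le w$, and let $Z$ count the near vertices of $S$.

Let $U\subseteq V$ contain $v_0$, let $v\notin U$, and choose the scale $R$ with $\rho(v,U)/4<R\le\rho(v,U)/2$. The support of $f^R_v$ is disjoint from that of $f^R_u$ for every $u\in U$. Condition on all entries of $g_1,\dots,g_k$ except those at scale $R$ on the support of $f^R_v$. This fixes $h$ on $U$. The coordinates of $h(v)$ remain independent Gaussians of standard deviation $R/L$. Hence

$$\Pr\big[v\text{ is near}\ \big|\ h|_U\big]\le\psi(\rho(v,U)),\qquad \psi(t)=\min\{1,(4Lw/t)^k\}.$$

With $\psi(0)=1$ this also holds for $v\in U$.

For any $u$, split $S$ into its part in $B(u,w)$ and $O(\log n)$ annuli $2^jw<\rho(u,\cdot)\le2^{j+1}w$. Each part contributes at most $M(8L)^k$ to $\sum_{v\in S}\psi(\rho(u,v))$. So this sum is at most some $W=O(ML^k\log n)$, and

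$$\sum_{v\in S}\psi(\rho(v,U))\le|U|\,W .$$

Summing first over $v_p$, then over $v_{p-1}$, and so on, we get

$$\mathbf E[Z^p]\le\sum_{v_1,\dots,v_p\in S}\ \prod_{i=1}^p\psi\big(\rho(v_i,\{v_0,\dots,v_{i-1}\})\big)\le(pW)^p .$$

Take $p=\lceil11\ln n\rceil$. By Markov's inequality, $Z\le epW=O(M\log^{2k+2}n)$ with probability at least $1-n^{-11}$. A cube of side $w$ containing $h(v_0)$ receives only near vertices, so a union bound over $v_0$ finishes the proof. □

**Lemma 4** *Let $y$ be any short map, and let $\mu$ be its load. With high probability, steps 3–5 produce a layout in $F_d$ with maximum edge length $O((\mu\log^3n)^{1/d})$.*

**Proof.** We first show that no cell overflows. Call level $i$ *active* if $\ell+i\in J$, and let $\alpha_i$ count the active levels among $0,\dots,i-1$. Then $\alpha_i=\lfloor\theta(\ell+i)\rfloor-\lfloor\theta\ell\rfloor\ge\theta i-1$.

By the definition of load, an $i$-cluster meets a fiber in at most $\mu2^{\theta(i+1)}\le4\mu2^{\alpha_i}$ vertices. Since $V$ is connected and $y(V)$ lies in a box of side $2^q$, a whole fiber has at most $2\mu2^{\alpha_q}$ vertices.

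An *$i$-class* is a maximal set of vertices that share their value of $y$ and their bits at all levels $\ge i$. Let $Q=16q^2\ln n$. We show by downward induction that, with high probability, every $i$-class has size at most

$$N_i=Q\mu\,2^{\alpha_i}(1+1/q)^{q-i}.$$

The $q$-classes are the fibers, so this holds for $i=q$. An inactive level changes no class.

Suppose level $i$ is active, and condition on the higher levels. The $i$-clusters divide an $(i+1)$-class into parts of size at most $4\mu2^{\alpha_i}\le2N_{i+1}/Q$. The squares of these sizes sum to at most $2N_{i+1}^2/Q$, and the parts receive independent bits. By Hoeffding's inequality, both resulting $i$-classes have size at most

$$\frac{N_{i+1}}2+\frac{N_{i+1}}{2q}=N_i,$$

except with probability $2e^{-Q/(4q^2)}=2n^{-4}$. There are at most $nq$ classes to consider, which completes the induction. Each cell receives at most one $0$-class, and $N_0\le eQ\mu\le2^{d\ell}/2$. By Lemma 2 it has room.

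Now let $uv$ be an edge, and let $z$ be the coordinatewise maximum of $y(u)$ and $y(v)$. Suppose $u$ and $v$ have different bits at level $i$. Being adjacent, they must then lie over different boxes of level $i$. As $y$ is short, some coordinate of $z$ is an odd multiple of $2^i$.

So at most $k$ levels differ, and all the corresponding bits can be flipped at the point $x=2^\ell z$. From the position of $u$, walk to this point, flip those bits, and walk into the cell of $v$. This takes $O(2^\ell)$ steps, and by Lemma 2 another $O(2^\ell)$ steps reach $v$. Finally, $2^\ell=O((\mu\log^3n)^{1/d})$. □

### 5.1 Maximum length

**Theorem 2** *Fix $d\ge1$. In randomized polynomial time one can lay out an $n$-vertex graph $G$ in $F_d$ with maximum edge length*

*(a) $O(n^{\gamma(s,d)}\log^7n)$, if $G$ is $(s,A)$-spread for a fixed $A$ and a fixed $s\in[1,k+1]$;*

*(b) $O\big(\mathrm{LP}_d(G)\,n^{\theta/((k+1)d)}\log^7n\big)$, if $G$ is any connected graph.*

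**Proof.** We first bound the load for a connected $(s,A)$-spread graph with $k\le s\le k+1$. Here $A$ need not be fixed, and we may assume $A\le n$.

For each $v\in V$ and each integer $1\le m\le n$, apply Lemma 3(ii) to $S=B(v,m)$, with $w=1$ and $T=\min\{m,(n/A)^{1/s}\}$. With high probability $y$ is short, and each of these balls meets each fiber in at most $PAT^{s-k}$ vertices.

Let $K$ and $w$ attain the maximum in the definition of load, and let $m=|K|$. Since $K$ is connected, it lies in $B(v,m)$ for any $v\in K$. It also lies in $w^k$ fibers. For the corresponding $T$ we get $T\le m\le PAT^{s-k}w^k$. Thus

$$\mu\le PA\,T^{s-k}w^{-\theta},\qquad T^{k+1-s}\le PA\,w^k,\qquad 1\le T^s\le n/A.\tag{3}$$

(a) If $s<k$, then $G$ is also $(k,A)$-spread and $\gamma(s,d)=\gamma(k,d)=0$. So assume $s\ge k$. Using the second inequality of (3) to eliminate $w$ from the first,

$$\mu\le(PA)^{d/k}\,T^{\,1-d(k+1-s)/k}\le(PA)^{d/k}\,n^{d\gamma}.$$

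By Lemma 4 the maximum length is $O(n^\gamma(\log n)^{2+2/k+3/d})$, and the exponent of the logarithm is at most $7$.

(b) Take $s=d$ and $A=\beta_d(G)^d$. Multiplying the last two upper bounds in (3) gives $T^{k+1}\le Pnw^k$, so $T/w\le(Pn)^{1/(k+1)}$. Hence

$$\mu\le PA\,(T/w)^\theta\le PA\,(Pn)^{\theta/(k+1)}.$$

Lemmas 1 and 4 give maximum length $O(\mathrm{LP}_d(G)\,n^{\theta/((k+1)d)}(\log n)^{2+5/d})$. □

### 5.2 Comparison with other hosts

A graph that already sits in a $d$-dimensional host inherits the packing property. We can then repeat the preceding argument at every scale, counting points of a net instead of vertices.

**Theorem 3** *Fix a $d$-dimensional host $H$. For every graph $G$ on $n\ge2$ vertices,*

$$\mathrm{OPT}(G,F_d)=O\big(\mathrm{OPT}(G,H)\,\log^\kappa n\big),\qquad \kappa=\frac1d\left(\frac{2k+2}{1-\theta}+3\right).$$

**Proof.** Assume that $G$ is connected, and let $\pi$ be a layout in $H$ with maximum length $b=\mathrm{OPT}(G,H)$. Run the algorithm with

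$$\rho(u,v)=\lceil\mathrm{dist}_H(\pi(u),\pi(v))/b\rceil .$$

This is an integer-valued metric equal to $1$ on edges. For each integer $1\le w\le n$, let $X_w\subseteq V$ be a maximal set with pairwise $\rho$-distances greater than $w$. By (2),

$$|B(u,r)|\le C_Hb^dr^d\quad(r\ge1),\qquad\quad |X_w\cap B(u,r)|\le C_H(r/w)^d\quad(r\ge w).$$

Since $\theta<1$, there is an integer $\Lambda=O(P^{1/(1-\theta)})$ with

$$\Lambda>3^kPC_H(4\Lambda)^\theta.\tag{4}$$

Apply Lemma 3 with $s=d$. With high probability $h$ satisfies part (i), and for all $v\in V$ and all integers $1\le w\le n$:

- every cube of side $w$ receives at most $PC_H(4\Lambda)^\theta$ points of $X_w\cap B(v,4\Lambda w)$;
- every fiber contains at most $PC_Hb^d(3\Lambda w)^\theta$ points of $B(v,3\Lambda w)$.

Let $K$ be connected, with $y(K)$ in a box of side $w\le n$, and let $v\in K$. We claim that $K\subseteq B(v,3\Lambda w)$.

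Suppose not. The integer $\rho(v,\cdot)$ changes by at most $1$ along an edge, so $K$ contains vertices $u_1,\dots,u_\Lambda$ with $\rho(v,u_j)=3jw$. Choose a point of $X_w$ within distance $w$ of each $u_j$. These $\Lambda$ points are distinct and lie in $B(v,4\Lambda w)$. Since $h(K)$ lies in a cube of side $w$, their images lie in a cube of side $3w$. That cube is covered by $3^k$ cubes of side $w$, so the first bound above contradicts (4).

By the claim and the second bound, $\mu\le PC_Hb^d(3\Lambda)^\theta=O(b^dP^{1/(1-\theta)})$. Lemma 4 completes the proof. □

## 6 Lower Bounds

For integers $M\ge2$ and $D\ge1$, let $\Gamma(t,M,D)$ be the grid $\{1,\dots,M\}^t$ with every edge replaced by a path of $D$ edges. It has at most $tM^tD$ vertices. We call the original grid points *nodes*.

We use the Hex theorem [6]: if $\{1,\dots,M\}^t$ is colored with $t$ colors, then two opposite faces are joined by a sequence of points of one color in which consecutive points are at $\ell_\infty$-distance $1$.

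**Lemma 5** *If a $d$-dimensional host $H$ is $t$-colorable at all scales, then*

$$\mathrm{OPT}(\Gamma(t,M,D),H)=\Omega\big((MD)^{1/d}/D\big),$$

*with a constant depending only on $H$ and $t$.*

**Proof.** Take a layout with maximum length $b$. Color $H$ at scale $r=tDb$, and give each node the color of its position. Nodes at $\ell_\infty$-distance $1$ are placed within distance $r$ of each other. By the Hex theorem, at least $M$ nodes are therefore placed in a set of diameter at most $cr$.

At least $D/2$ vertices of $\Gamma$ lie at distance less than $D/2$ from any given node, and these sets are disjoint for different nodes. So at least $MD/2$ vertices are placed in a ball of radius $cr+Db$. This gives $MD=O((Db)^d)$. □

**Theorem 4** *Fix a $d$-dimensional host $H$, and let $n$ be sufficiently large.*

*(a) For $s\in[1,k+1]$ and $A\ge(k+1)3^{k+1}$, some $(s,A)$-spread graph $G$ with at most $n$ vertices has $\mathrm{OPT}(G,H)=\Omega(n^{\gamma(s,d)})$.*

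*(b) Some connected graph $G$ with at most $n$ vertices has $\mathrm{OPT}(G,H)=\Omega\big(\mathrm{LP}_d(G)\,n^{\theta/((k+1)d)}\big)$.*

**Proof.** By Theorem 1, Lemma 5 applies with $t=k+1$.

(a) We may assume $\gamma>0$, which implies $s>k$. Put

$$\Delta=(n/t)^{1/s},\qquad D=\lceil\Delta^{(t-s)/k}\rceil,\qquad M=\lfloor\Delta/D\rfloor,$$

and let $G=\Gamma(t,M,D)$. Since $(t-s)/k<1$, for large $n$ we have $M\ge2$ and $\Delta/2\le MD\le\Delta$. The number of vertices is at most $t(MD)^t/D^k\le t\Delta^s=n$.

View $G$ as a subgraph of $\mathbb Z^t$ lying on axis-parallel lines of spacing $D$. A ball of radius $r\ge1$ meets at most $t(2r/D+1)^k$ of these lines, each in at most $3r$ vertices. So

$$|B(v,r)|\le t3^t\max\{r,\ r^t/D^k\}.$$

For $r\le\Delta$ we have $r^{t-s}\le D^k$, and the bound is at most $Ar^s$. For $r>\Delta$ the whole graph has at most $tr^s$ vertices. Thus $G$ is $(s,A)$-spread. By Lemma 5,

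$$\mathrm{OPT}(G,H)=\Omega\big(\Delta^{1/d-(k+1-s)/k}\big)=\Omega(n^\gamma).$$

(b) Let $G=\Gamma(t,M,1)$ with $M=\lfloor n^{1/t}\rfloor$. Its balls have at most $\min\{3r,M\}^t$ vertices, so $\mathrm{LP}_d(G)=O(M^{t/d-1})$ by Lemma 1. Lemma 5 gives $\mathrm{OPT}(G,H)=\Omega(M^{1/d})$. The ratio is $\Omega(M^{\theta/d})$. □

Both exponents in Theorem 2 are therefore best possible. We can now read off the dimension needed for a given rate of growth.

**Theorem 5** *Fix $s\ge1$, let $m=\lfloor s\rfloor$, and fix $A\ge(m+1)3^{m+1}$. Put*

$$d^*(s)=\min\left\{m+1,\ \frac{m}{m+1-s}\right\}.$$

*If $d\ge d^*(s)$, every $n$-vertex $(s,A)$-spread graph has a layout in $F_d$ with maximum length $O(\log^7n)$. If $1\le d<d^*(s)$, then in every $d$-dimensional host some $(s,A)$-spread graphs with at most $n$ vertices need maximum length $n^{\Omega(1)}$.*

**Proof.** If $k>m$, then $d\ge d^*(s)$ and $\gamma(s,d)=0$. If $k=m$, then $\gamma(s,d)=0$ exactly when $d\ge m/(m+1-s)$, that is, when $d\ge d^*(s)$. In both cases apply Theorem 2(a) or Theorem 4(a). If $k<m$, then $d<d^*(s)$. Every $(k+1,A)$-spread graph is then $(s,A)$-spread, and Theorem 4(a) applies with $\gamma(k+1,d)>0$. □

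## 7 Further results and open questions

Integer dimension is necessary for Vempala's theorem to hold in a host, but it is not sufficient. Among vertex-transitive hosts, the theorem characterizes the grid.

**Theorem 6** *Let $H$ be a vertex-transitive $d$-dimensional host, and fix $A\ge3^d$. Then $d$ is an integer. If $H$ is quasi-isometric to $\mathbb Z^d$, every $n$-vertex $(d,A)$-spread graph has a layout in $H$ with polylogarithmic edges. Otherwise, some $(d,A)$-spread graphs with at most $n$ vertices need maximum length $\Omega(n^{1/d^2})$.*

**Proof.** By Trofimov's extension of Gromov's theorem [16], $H$ is quasi-isometric to a finitely generated nilpotent group. Let $r_i$ be the rank of the $i$th quotient of its lower central series. The Bass–Guivarc'h formula [1] gives $d=\sum_i ir_i$. The asymptotic Assouad–Nagata dimension of the group equals its Hirsch length $\eta=\sum_ir_i$ [7]. This dimension is a quasi-isometry invariant, so $H$ is $(\eta+1)$-colorable at all scales.

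A quasi-isometry from $\mathbb Z^d$ to $H$ is injective and Lipschitz on a sufficiently sparse sublattice. So the first case follows from Theorem 2(a).

If $\eta=d$, the commutator subgroup is finite and we are in the first case. Otherwise $\eta+1\le d$, and the grid $\Gamma(\eta+1,M,1)$ is $(d,A)$-spread. For $M=\lfloor n^{1/d}\rfloor$ it has at most $n$ vertices, and by Lemma 5 it needs length $\Omega(M^{1/d})$. □

Two questions remain. The first is algorithmic. For non-integer $d$, Theorem 4(b) rules out a polylogarithmic approximation on $F_d$ measured against the spreading relaxation, but a stronger relaxation might succeed. By Lemma 4 and the proof of Theorem 3, for connected $G$ the value $\mathrm{OPT}(G,F_d)^d$ is within polylogarithmic factors of the least load of a short map from $G$ to $\mathbb Z^k$. Can the least load be approximated to within a polylogarithmic factor?

The second concerns the definition of a host. Theorems 3 and 4 use only the packing property (2). An upper bound on the size of balls would not suffice in its place, because the disjoint union of all $(s,A)$-spread graphs on $n$ vertices contains each of them. That union is very large, however. For non-integer $s$, is there an $(s,\mathrm{polylog}\,n)$-spread graph of size polynomial in $n$ in which all of them have layouts with polylogarithmic edges?
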